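# Nested Pruning Does No Harm in Hierarchical Federated Learning: Convergence and the Exact Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hierarchical federated learning (HFL) with adaptive pruning, each device keeps as many weights as its latency budget allows. Edge servers average each weight over the devices that kept it, and the cloud averages the edge models. We ask whether the extra weights of the strong devices can make the result worse than training only the weights that every device keeps. They can: with identical, strongly convex losses, training can diverge at every small learning rate. We then prove that they cannot if the common loss is smooth and convex and the masks within each cell are nested. The masks may differ between cells and adapt in every round. The trained model competes with the optimum of a ridge-penalized loss, in which a weight kept by $c$ of $N$ devices has penalty proportional to $\omega(c)=\sum_{n=c+1}^N 1/(2n-1)$. No bound on the iterates or gradients is assumed. A matching construction shows that the worst-case error floor at minimum coverage $\Gamma$ is exactly $\frac L2\frac{\omega(\Gamma)}{1+\omega(\Gamma)}\|w^\star\|^2$, where $L$ is the smoothness constant and $w^\star$ is the optimum. The learning rate shrinks only by a factor of order $\log N$, and this factor is necessary.

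## I. Introduction

Federated learning (FL) trains a shared model on data that stay on the devices [2]. HFL places edge servers between the devices and the cloud, so that most messages travel over short links [3]. Devices still differ in computing power and channel quality, and the slowest one sets the length of a round.

Liu, Wang, Deng and Nallanathan [1] address this by giving each device its own pruning ratio in each round. Their aggregation has two stages. An edge server divides each weight by its *coverage*, the number of its devices that kept that weight. The cloud then takes a plain average.

However, there is a simpler way to meet the same deadline, which is to train only the weights that every device keeps. Existing bounds do not say whether adaptive pruning is at least as good. Moreover, the analysis in [1] assumes that gradients and pruning errors stay bounded along the trajectory, so it does not rule out divergence.

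The difficulty comes from the two stages. With one server and fixed masks, the update is a preconditioned gradient step on the sum of the submodel losses. With several servers, each has its own preconditioner, and their average need not descend any objective.

In this paper, we compare the two schemes and determine the worst-case cost of pruning. Our contributions are as follows.

- For nested masks, we prove that the aggregated pruned gradient satisfies the subgradient inequality of the *unpruned* loss, up to an explicit ridge penalty on the comparison point. The penalty is zero on weights that nobody prunes.
- We deduce a convergence bound with local steps, gradient noise and adaptive masks. In the limit, the trained model is no worse than the best model on the common weights. The inverse-coverage factor $N/\Gamma$ in earlier error floors is replaced by at most $1+\frac12\ln N$.
- We determine the worst-case error floor exactly, for every $N$ and all per-weight lower bounds on coverage.
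- We show that the guarantee fails without nesting, without a common loss, or with larger learning rates. It also fails if the cloud weights the edge models by coverage, so the plain cloud average of [1] matters.

Section II reviews related works, and Section III gives the system model. Section IV presents the convergence analysis and the error floor. Section V treats design consequences, Section VI gives numerical values, and Section VII concludes. Proofs are in the Appendix.

## II. Related Works

### A. Nested Submodels

Nested masks appear in nested dropout [4], and in FL in HeteroFL [5] and FjORD [6]. Kazantsev et al. [7] recently gave stationarity bounds for centralized ordered dropout. Their objective is the average of the submodel losses, whereas ours is the loss of the aggregated model.

### B. Convergence of Federated Pruning

The closest analyses are [1] and the single-server analysis of Zhou et al. [8]. Their error floors are proportional to the total pruning error divided by the minimum coverage. That error is measured at the iterates. It is bounded by assumption in [1], and it remains in the bound of [8] through the norms of the iterates. The recent analysis in [9] also assumes bounded gradients and has inverse-coverage factors. Other hierarchical pruning schemes are studied in [10], [11].

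Shulgin and Richtárik [12] compute the bias of independent subnetwork training on quadratics, and [13] proves convergence for a masked objective. Deng, Qiao and Mahdavi [14] point out that bounds containing iterate norms can be vacuous. For random and rolling masks, they bound the original strongly convex loss using projection onto a bounded domain. Their floor grows with the size of the domain, a gradient bound and the condition number.

Our floor contains none of these quantities and has a matching lower bound. On the other hand, several of these works allow nonconvex losses or non-IID devices, which we do not.

### C. Proof Techniques

Telescoping a convex function along running averages underlies the Zames–Falb inequality [15] and anytime online-to-batch conversion [16]. We apply this idea to the conjugate of the loss, with devices in place of time steps. The resulting inequality is used like an inexact oracle [17]. A ridge effect of random dropout is classical [18], and [19] shows that averaging differently preconditioned updates can bias FL.

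## III. System Model

There are $K$ edge servers with $N$ devices each, and the model has $W$ weights. We use the training and aggregation steps of [1, Algorithm 1].

### A. Model Pruning

In each edge round, device $n$ has a mask $M_n$, a diagonal $0/1$ matrix. The coverage of weight $j$ in that cell and round is $c_j=\sum_n (M_n)_{jj}$. Masks are chosen at the start of the round. They may depend on the channels and on the whole training history.

### B. Learning Process in HFL

*1) Edge aggregation:* From the edge model $x$, device $n$ takes $T$ steps with learning rate $\eta$:
$$y_n^0=M_nx,\qquad y_n^{t+1}=y_n^t-\eta M_n\big(\nabla F(y_n^t)+\xi_n^t\big).\tag{1}$$
Here $F$ is the loss and $\xi_n^t$ is the gradient noise. The new edge model is
$$x_j^+=\frac1{c_j}\sum_{n=1}^N y_{n,j}^T.\tag{2}$$
If $c_j=0$, a case that the analysis in [1] excludes, we set $x_j^+=x_j$.

*2) Cloud aggregation:* In global round $q=0,\dots,Q-1$, every server starts from the cloud model $w_G^q$ and performs $E$ edge rounds. The mean of the $K$ resulting models is $w_G^{q+1}$. The initial model $w_G^0$ is deterministic.

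## IV. Convergence Analysis and Exact Error Floor

### A. Convergence Analysis

**Assumption 1.** (Common convex loss) All devices have the same convex loss $F$, as for IID data. Its gradient is $L$-Lipschitz, and it attains its minimum $F_{\min}$ at some $w^\star$.

**Assumption 2.** (Gradient noise) Given the masks and everything before step $t$, the vectors $\xi_n^t$ are independent, have mean zero, and have second moment at most $\sigma^2$.

**Assumption 3.** (Nested masks) In each cell and edge round, the devices can be numbered so that $M_1\succeq M_2\succeq\dots\succeq M_N$.

Assumption 3 holds whenever the devices of a cell cut one shared importance ranking at their own pruning ratios. In [1], each device computes its own ranking, so the only change is that the server supplies it. The ranking, the ratios and the order of the devices may all vary across cells and rounds.

Define
$$\omega(c)=\sum_{n=c+1}^N\frac1{2n-1},\qquad \Lambda=\omega(0).\tag{3}$$
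Convexity of $1/z$ gives $\omega(c)\le\frac12\ln(N/c)$ for $c\ge1$. Hence $\Lambda\le1+\frac12\ln N$.

With one noiseless local step, (2) reads $x^+=x-\eta G(x)$. Here $G_j(x)$ is the mean of $\nabla_jF(M_nx)$ over the devices that keep weight $j$, and it is zero if there are none.

**Lemma 1:** Under Assumptions 1 and 3, for every $x$ and every $u$ with $M_1u=u$,
$$F(M_1x)+\langle G(x),u-x\rangle\le F(u)+\frac L2\sum_j\omega(c_j)u_j^2.\tag{4}$$

*Proof:* See Appendix A.

The inner product in (4) is Euclidean and does not depend on the masks. This is why the inequality can be averaged over cells and rounds.

Let $\hat w$ be the average of $M_1x$ over all $QEK$ edge rounds, and let $\bar\omega_j$ be the expected average of $\omega(c_j)$ over those rounds. Call a deterministic vector $u$ *admissible* if $M_1u=u$ in every edge round. If all coverages are positive, as in [1], then $M_1=I$. In that case every $u$ is admissible, and $\hat w$ is the average edge model.

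**Theorem 1:** Let Assumptions 1–3 hold, and suppose that $\epsilon:=6\eta TL\Lambda<1$. For every admissible $u$,
$$\mathbb EF(\hat w)-F_{\min}\le\frac{\|w_G^0-u\|^2}{2\eta TEQ}+2\eta\sigma^2+\frac{1}{1-\epsilon}\Big(F(u)-F_{\min}+\frac L2\sum_j\bar\omega_ju_j^2\Big).\tag{5}$$

*Proof:* See Appendix B.

Since $\omega(N)=0$, weights that nobody prunes carry no penalty. This answers our question.

**Corollary 1:** (No harm) Under Assumptions 1–3, let $J$ be a set of weights that every device keeps in every round, and take $\eta\propto Q^{-1/2}$. For every $u$ supported on $J$,
$$\mathbb EF(\hat w)\le F(u)+O(Q^{-1/2}).$$

*Remark 1:* Suppose also that $F$ is $\mu$-strongly convex and that all coverages are positive. Let $P$ bound $\sum_j\omega(c_j)(w_j^\star)^2$ in every round; $P=\Lambda\|w^\star\|^2$ always works. Appendix B shows that
$$\mathbb E\|w_G^q-w^\star\|^2\le(1-\eta T\mu)^{Eq}\|w_G^0-w^\star\|^2+\frac1\mu\Big(\frac{LP}{1-\epsilon}+4\eta\sigma^2\Big).\tag{6}$$
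Thus boundedness of the cloud models is now a conclusion.

### B. Exact Error Floor

An *instance* consists of a dimension, a loss, a noise law, an initial model and a pruning policy that satisfy Assumptions 1–3. Its *error floor* is
$$\limsup_{\eta\to0}\ \limsup_{Q\to\infty}\ \big(\mathbb EF(\hat w)-F_{\min}\big).$$

**Theorem 2:** Fix $K,N,E,T,L$ and $R_1,\dots,R_N\ge0$. Consider the instances whose weights split into groups $J_1,\dots,J_N$ such that every weight in $J_c$ always has coverage at least $c$, and $\|w^\star_{J_c}\|\le R_c$. The supremum of their error floors equals
$$\frac L2\sum_{c=1}^N\frac{\omega(c)}{1+\omega(c)}\,R_c^2.\tag{7}$$
It is approached by strongly convex, noiseless instances with fixed masks. In particular, if all coverages are at least $\Gamma\ge1$ and $\|w^\star\|\le R$, the worst-case floor is $\frac L2\frac{\omega(\Gamma)}{1+\omega(\Gamma)}R^2$.

*Proof:* See Appendix C.

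*Remark 2:* In the worst instances, weak devices compensate for a missing useful weight by moving weights that should be zero. The full model inherits the cost of these moves.

## V. Pruning Ratios and Aggregation Design

### A. Pruning Ratios

Let $\Delta$ be the expected average of $\|w^\star-M_nw^\star\|^2$ over all devices and edge rounds.

**Corollary 2:** Under Assumptions 1–3 with positive coverages, the error floor is at most $\frac{L\Lambda}2\Delta$, where $\Delta$ is replaced by its upper limit if it depends on $Q$ or $\eta$. If each weight has the same fixed coverage in all cells and rounds, the floor is at most $\frac L2\Delta$, and its worst case is at least $\frac L4\Delta$.

*Proof:* See Appendix C.

*Remark 3:* Suppose that $\|w^\star-M_nw^\star\|^2\le\rho_nD^2$, where $\rho_n$ is the pruning ratio. This is Assumption 2 of [1], imposed only at the optimum. The floor is then at most $L\Lambda D^2/2$ times the mean pruning ratio. The sum of the ratios, which [1] minimizes over bandwidth allocations, therefore controls the loss without a factor $N/\Gamma$.

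### B. Limits of the Guarantee

We say that training *diverges* if $\|w_G^q\|$ grows exponentially from almost every initial model.

**Theorem 3:** The following examples have fixed masks, positive coverages and no noise. In (a)–(c), every loss is a strongly convex quadratic minimized at $0$, so pruning does not alter the optimum.

(a) *Masks that are not nested.* There is an example with a common loss, $K=2$, $N=5$ and $W=8$ in which training diverges for all $T,E$ and all sufficiently small $\eta>0$. For $T=E=1$, it diverges for every $\eta>0$.

(b) *Different losses within a cell.* The same conclusion holds for an example with nested masks, device-dependent losses and $K=N=W=2$.

(c) *Larger learning rates.* Let $W\ge30$, $N=2^{W-1}$, $K=W$ and $T=E=1$. For every $\eta>192/(L\log_2(2N))$, training diverges on some example that satisfies Assumptions 1–3.

(d) *Coverage-weighted cloud.* Let $K\ge2$, $N=K^2+1$, $T=E=1$ and $0<\eta\le1/K$. There is an example that satisfies Assumptions 1–3, with $w_G^0=0$, $F(0)=\frac12$ and $F_{\min}=0$, whose limiting loss is below $1/(2K^2)$. If the cloud instead weights each coordinate of each edge model by its coverage, the limiting loss is $(K-1)^2/8$.

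*Proof:* See Appendix D.

*Remark 4:* The alternative rule in (d) is what one server would compute if all devices reported to it. It ends arbitrarily far above the loss of the zero model. Normalizing inside each cell can therefore improve accuracy as well as latency.

## VI. Numerical Results

We evaluate the formulas for $N=5$, the cell size used in [1]; no training experiments are reported. Table I gives floors in units of $\frac L2\|w^\star\|^2$ when the support of $w^\star$ has coverage $\Gamma$. The last row is the inverse-coverage expression $\frac{L}{2\Gamma}\sum_n\|w^\star-M_nw^\star\|^2$, which has the form of the pruning terms in [1], [8].

**TABLE I. Error floors for $N=5$**

| Coverage $\Gamma$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Exact worst case (7) | 0.440 | 0.312 | 0.203 | 0.100 | 0 |
| Inverse-coverage expression | 4 | 1.5 | 0.667 | 0.25 | 0 |

For $K=5$ in Theorem 3(d), the loss starts at $0.5$. It converges to $2/121\approx0.017$ with the plain cloud average, and to $2$ with the coverage-weighted average.

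## VII. Conclusions

For a common smooth convex loss, one importance ranking per cell makes adaptive pruning in HFL asymptotically at least as good as training the common submodel. The worst-case error floor is given exactly by (7), and the logarithmic restriction on the learning rate is necessary. We have not optimized the noise term. When coverages vary, we do not claim that the averaged penalty in (5) is sharp for each individual schedule.

## Appendix

### A. Proof of Lemma 1

Let $F^*$ be the convex conjugate of $F$. We use the following standard facts [20, Chs. 4–5]. The function $F^*$ is $1/L$-strongly convex on its convex domain. If $g=\nabla F(y)$, then $y\in\partial F^*(g)$ and $\langle g,y\rangle=F(y)+F^*(g)$. Finally, $\|\nabla F(u)\|^2\le2L(F(u)-F_{\min})$.

To cover local steps later, take arbitrary points $y_1,\dots,y_N$ and put
$$g_n=\nabla F(y_n),\qquad \bar g_n=\frac1n\sum_{m\le n}g_m,\qquad d_n=\bar g_n-\bar g_{n-1},\qquad S=\sum_{n=2}^N(2n-1)\|d_n\|^2,$$
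with $\bar g_0=0$. By nesting, weight $j$ is kept exactly by devices $1,\dots,c_j$. The aggregated gradient thus has coordinates $G_j=(\bar g_{c_j})_j$, that is,
$$G=\sum_{n=1}^NM_nd_n.\tag{8}$$

**Lemma 2:** $\displaystyle\sum_{n=1}^N\langle d_n,y_n\rangle\ge F(y_1)+F^*(\bar g_N)+\frac S{2L}$.

*Proof:* Let $n\ge2$. Then $g_n-\bar g_{n-1}=nd_n$ and $\bar g_n=\frac{n-1}n\bar g_{n-1}+\frac1ng_n$. All these points lie in the domain of $F^*$. The subgradient and interpolation forms of strong convexity give
$$n\langle d_n,y_n\rangle\ge F^*(g_n)-F^*(\bar g_{n-1})+\frac{n^2}{2L}\|d_n\|^2,$$
$$F^*(g_n)\ge nF^*(\bar g_n)-(n-1)F^*(\bar g_{n-1})+\frac{n(n-1)}{2L}\|d_n\|^2.$$
Substitute the second inequality into the first and divide by $n$:
$$\langle d_n,y_n\rangle\ge F^*(\bar g_n)-F^*(\bar g_{n-1})+\frac{2n-1}{2L}\|d_n\|^2.$$
Sum over $n\ge2$ and add $\langle d_1,y_1\rangle=F(y_1)+F^*(\bar g_1)$. ∎

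Let $M_1u=u$ and $h_n=M_nx-y_n$. By (8),
$$\langle G,x-u\rangle=\sum_n\langle d_n,y_n+h_n\rangle-\langle\bar g_N,u\rangle+\sum_{n\ge2}\langle d_n,u-M_nu\rangle.$$
Smoothness of $F$ and strong convexity of $F^*$ give
$$F(y_1)+\langle d_1,h_1\rangle\ge F(M_1x)-\tfrac L2\|h_1\|^2,$$
$$F^*(\bar g_N)-\langle\bar g_N,u\rangle\ge-F(u)+\tfrac1{2L}\|\bar g_N-\nabla F(u)\|^2.$$
Together with Lemma 2, these yield
$$\langle G,x-u\rangle\ge F(M_1x)-F(u)+\frac{\|\bar g_N-\nabla F(u)\|^2+S}{2L}-\frac L2\|h_1\|^2+\sum_{n\ge2}\langle d_n,u-M_nu+h_n\rangle.\tag{9}$$
We also have
$$\sum_{n\ge2}\frac{\|u-M_nu\|^2}{2n-1}=\sum_j\omega(c_j)u_j^2,\tag{10}$$
and, for $a>0$, Young's inequality
$$\langle d_n,v\rangle\ge-\frac{a(2n-1)}{2L}\|d_n\|^2-\frac{L\|v\|^2}{2a(2n-1)}.\tag{11}$$
Now take $y_n=M_nx$, so that $h_n=0$. Apply (11) in (9) with $a=1$ and $v=u-M_nu$. The terms in $S$ cancel, and (10) gives (4). ∎

### B. Proof of Theorem 1

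Keep the notation above, and put
$$Z=\|\bar g_N\|^2+S,\qquad B=F(u)-F_{\min}+\frac L2\sum_j\omega(c_j)u_j^2.$$

**Lemma 3:** For arbitrary points $y_n$,
$$\langle G,x-u\rangle\ge F(M_1x)-F_{\min}-\frac B{1-\epsilon}+\frac{\epsilon Z}{4L}-\frac L\epsilon\sum_{n=1}^N\frac{\|h_n\|^2}{2n-1},\tag{12}$$
$$\|G\|^2\le\Lambda Z,\qquad\sum_{n=1}^N\frac{\|g_n\|^2}{2n-1}\le\frac94\Lambda^2Z.\tag{13}$$

*Proof:* In (9), apply (11) to $u-M_nu$ with $a=1-\epsilon$, and to $h_n$ with $a=\epsilon/2$. This leaves $\epsilon S/(4L)$. Next,
$$\|\bar g_N-\nabla F(u)\|^2\ge\epsilon\|\bar g_N\|^2-\frac{\epsilon}{1-\epsilon}\|\nabla F(u)\|^2\ge\epsilon\|\bar g_N\|^2-\frac{2L\epsilon}{1-\epsilon}\big(F(u)-F_{\min}\big).$$
Using (10) and $L/2\le L/\epsilon$, we obtain (12).

For (13), write
$$\bar g_n=\bar g_N-\sum_{m>n}d_m,\qquad G=M_1\bar g_N-\sum_{m\ge2}(M_1-M_m)d_m.$$
Both vectors have norm at most $\|\bar g_N\|+\sum_{m\ge2}\|d_m\|$, which is at most $\sqrt{\Lambda Z}$ by Cauchy–Schwarz. Since $g_n=\bar g_n+(n-1)d_n$ and $n-1\le(2n-1)/2$, Minkowski's inequality gives
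$$\Big(\sum_n\frac{\|g_n\|^2}{2n-1}\Big)^{1/2}\le\Lambda\sqrt Z+\tfrac12\sqrt S\le\tfrac32\Lambda\sqrt Z.\qquad∎$$

**Lemma 4:** Conditionally on the masks and the history before an edge round,
$$\mathbb E\|x^+-u\|^2\le\|x-u\|^2-2\eta T\Big(F(M_1x)-F_{\min}-\frac B{1-\epsilon}-2\eta\sigma^2\Big).\tag{14}$$

*Proof:* Define $G^t,Z^t,g_n^t,h_n^t$ from the points $y_n^t$, and put $Y=\sum_{t=0}^{T-1}\mathbb EZ^t$. This is finite because $\nabla F$ is Lipschitz. By (1) and (2),
$$x^+=x-\eta\sum_{t=0}^{T-1}(G^t+\Xi^t),\qquad\Xi_j^t=\frac1{c_j}\sum_{n\le c_j}\xi_{n,j}^t,$$
with $\Xi_j^t=0$ if $c_j=0$. Device $n$ enters each coordinate with a coefficient of at most $1/n$. Independence therefore gives $\mathbb E\|\Xi^t\|^2\le\pi^2\sigma^2/6$. The $\Xi^t$ are martingale differences, so (13) yields
$$\mathbb E\|x^+-u\|^2\le\|x-u\|^2-2\eta\sum_t\mathbb E\langle G^t,x-u\rangle+2\eta^2T\Big(\Lambda Y+\frac{\pi^2}6\sigma^2\Big).\tag{15}$$

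The local drift is $h_n^t=\eta M_n\sum_{s<t}(g_n^s+\xi_n^s)$. Hence
$$\mathbb E\|h_n^t\|^2\le2\eta^2t\Big(\sum_{s<T}\mathbb E\|g_n^s\|^2+\sigma^2\Big).$$
Using $\sum_{t<T}2t\le T^2$ and (13), we get
$$\sum_t\sum_n\frac{\mathbb E\|h_n^t\|^2}{2n-1}\le\eta^2T^2\Big(\frac94\Lambda^2Y+\Lambda\sigma^2\Big).\tag{16}$$

Insert (12) and (16) into (15), and recall that $\eta TL\Lambda=\epsilon/6$. The coefficient of $Y$ is
$$\frac{2\eta\epsilon}L\Big(-\frac14+\frac1{16}+\frac16\Big)<0.$$
The noise terms sum to $2\eta^2T\sigma^2(\pi^2+1)/6\le4\eta^2T\sigma^2$. This proves (14). ∎

**Proof of the convergence:** Take total expectations in (14), sum over the $E$ edge rounds, and average over the servers. By Jensen's inequality, cloud averaging does not increase the mean squared distance to $u$, so the distances telescope over $q$. Divide by $2\eta TEQ$ and use convexity of $F$ to obtain (5).

For (6), take $u=w^\star$ in (14), and use $F(x)-F_{\min}\ge\frac\mu2\|x-w^\star\|^2$ and $B\le LP/2$. Each edge round multiplies the mean squared distance by at most $1-\eta T\mu\in(0,1)$ and adds at most $\eta T\big(\frac{LP}{1-\epsilon}+4\eta\sigma^2\big)$. Summing the geometric series gives (6). ∎

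### C. Proofs of Theorem 2 and Corollary 2

**Upper bound.** For $j\in J_c$, we have $\bar\omega_j\le\omega(c)$. Choose $u_j=w_j^\star/(1+\omega(c))$ in (5). Since $F(u)-F_{\min}\le\frac L2\|u-w^\star\|^2$ and
$$\frac{\omega^2}{(1+\omega)^2}+\frac\omega{(1+\omega)^2}=\frac\omega{1+\omega},$$
the last bracket in (5) is at most (7). Let $Q\to\infty$ and then $\eta\to0$.

**Lower bound for one group.** Fix $1\le c<N$, and write $\omega=\omega(c)$ and $s=1/(1+\omega)$. Put $\lambda_n=0$ for $0\le n\le c$, and
$$\lambda_n=\lambda_{n-1}+\frac s{2n-1}\qquad(c<n\le N).$$
Thus $\lambda_N=s\omega$. Define $r_n=n\lambda_n-(n-1)\lambda_{n-1}$ for $1\le n\le N$, and $r_{N+1}=1$.

For $n\le c$, we have $r_n=0$. For $c<n\le N$, the numbers $r_n=\lambda_n+s\frac{n-1}{2n-1}$ increase strictly and are less than $s\omega+s=1$. Hence $\tau_n:=r_{n+1}-r_n>0$ for $c<n\le N$. Summation by parts, with $r_n=\frac12(\lambda_n+\lambda_{n-1})+\frac{2n-1}2(\lambda_n-\lambda_{n-1})$, gives
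$$\sum_{n=c+1}^N\lambda_n\tau_n=\lambda_N-\sum_{n=c+1}^Nr_n(\lambda_n-\lambda_{n-1})=s\omega-\frac{s^2\omega^2}2-\frac{s^2\omega}2=\frac{\omega}{2(1+\omega)}.\tag{17}$$

Fix $\delta\in(0,1)$, and let $\operatorname{clip}$ denote projection onto $[-1,1]$. Define $\psi_n$ by $\psi_n(0)=0$ and
$$\psi_n'(z)=\lambda_n\Big[(1-\delta)\operatorname{clip}\Big(\frac z{\delta\tau_n}\Big)+\frac{\delta z}{\tau_n}\Big].$$
This function is strongly convex, has a Lipschitz derivative, and is minimized at $0$. Also, $\psi_n'(\tau_n)=\lambda_n$ and $\psi_n(\tau_n)\ge(1-\delta)\lambda_n\tau_n$. For $\theta>0$, put
$$f(z_c,\dots,z_N)=\frac12\Big(z_c+\theta\sum_{n>c}z_n-1\Big)^2+\sum_{n>c}\psi_n(\theta z_n).\tag{18}$$
Then $f$ is strongly convex, with minimum $0$ at $(1,0,\dots,0)$. For fixed $\delta$, it is $L_\theta$-smooth with $L_\theta=1+O(\theta^2)$.

Let devices $1,\dots,m$ keep $z_m$. These masks are nested, and all coverages are at least $c$. Consider the point $z^\circ$ with $z_c^\circ=r_{c+1}$ and $z_m^\circ=\tau_m/\theta$ for $m>c$. At $M_nz^\circ$, the expression inside the square in (18) equals $-r_n$. Therefore $G_c(z^\circ)=0$, and for $m>c$,
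$$G_m(z^\circ)=\theta\Big(\lambda_m-\frac1m\sum_{n\le m}r_n\Big)=0.$$
By (17), $f(z^\circ)\ge(1-\delta)\frac{\omega}{2(1+\omega)}$.

**Combining the groups.** If (7) is zero, there is nothing to prove. Otherwise, for each $c<N$ with $R_c>0$, take a separate block of weights with loss $(L/L_\theta)R_c^2f(\cdot/R_c)$. Assign its coordinate $z_m$ to $J_m$. The sum $F$ of these losses is $L$-smooth and $\mu$-strongly convex for some $\mu>0$, and it meets the constraints on $w^\star$. The points $R_cz^\circ$ together form a point $x^\circ$ with $G(x^\circ)=0$. As $\theta\to0$ and then $\delta\to0$, the lower bound on $F(x^\circ)-F_{\min}$ tends to (7).

It remains to show that training approaches $x^\circ$ for fixed $\theta$ and $\delta$. Use these masks at every server, without noise. All edge models then coincide and evolve under one map $\Phi$. Put $C=\sum_nM_n$ and $\|v\|_C^2=v^\top Cv$. We have
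$$\sum_n\|M_nv\|^2=\|v\|_C^2,\qquad\Big\|C^{-1}\sum_nM_nv_n\Big\|_C^2\le\sum_n\|v_n\|^2,$$
where the second relation is Jensen's inequality in each coordinate. For $\eta\le1/L$, a local step is a $(1-\eta\mu)$-contraction on the range of $M_n$. Thus $\Phi$ is a $(1-\eta\mu)$-contraction in $\|\cdot\|_C$. Moreover,
$$\Phi(x^\circ)=x^\circ-\eta TG(x^\circ)+O(\eta^2)=x^\circ+O(\eta^2).$$
The fixed point of $\Phi$ is therefore within $O(\eta)$ of $x^\circ$. The edge models and $\hat w$ converge to it, so the error floor is $F(x^\circ)-F_{\min}$. The last claim of the theorem uses the single block $c=\Gamma$. ∎

**Proof of Corollary 2.** In each edge round,
$$\frac1N\sum_n\|w^\star-M_nw^\star\|^2=\sum_j\Big(1-\frac{c_j}N\Big)(w_j^\star)^2.$$
The terms in (3) decrease, so $\omega(c)\le\Lambda(1-c/N)$. Taking $u=w^\star$ in (5) proves the first claim.

For $1\le c<N$, we have $\frac{N-c}{N+c}\le\omega(c)\le\frac{N-c}c$. The left inequality follows from Cauchy–Schwarz and $\sum_{n=c+1}^N(2n-1)=N^2-c^2$. The right one holds because each term is at most $1/c$. Consequently,
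$$\frac12\Big(1-\frac cN\Big)\le\frac{\omega(c)}{1+\omega(c)}\le1-\frac cN.$$
Theorem 2 and its fixed-mask construction give the other claims. ∎

### D. Proof of Theorem 3

In (a)–(c), the aggregated gradient of each server is a linear map. Let $A$ be the mean of these $K$ maps. A global round multiplies the cloud model by $I-\eta TE(A+O(\eta))$, and the $O(\eta)$ term is absent when $T=E=1$. An eigenvalue of modulus greater than one implies divergence. By continuity of eigenvalues, it suffices in (a) and (b) to find a negative eigenvalue of $A$.

**(a)** Take $F(w)=\frac12(\mathbf 1^\top w)^2+\frac1{24}\|w\|^2$. The devices of the first server keep the sets
$$\{1,5,6\},\quad\{2,5,6\},\quad\{3,7,8\},\quad\{4,7,8\},\quad\{5,6,7,8\}.$$
The second server uses the same sets with $j$ and $j+4$ exchanged for $j\le4$.

Let $p=(1,1,-1,-1)$ and $v=(p,-p)$. At the first server, the sums $\mathbf 1^\top M_nv$ are $-1,-1,1,1,0$. The first term of $F$ thus has aggregated gradient $(-p,-\frac23p)$. At the second server, it has aggregated gradient $(\frac23p,p)$. The mean is $-v/6$, and the ridge term adds $v/12$. Hence $Av=-v/12$.

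**(b)** At the first server, one device keeps both weights and has loss $\frac12(4w_1-3w_2)^2+\frac1{24}\|w\|^2$. The other keeps only $w_1$ and has loss $\frac1{24}\|w\|^2$. The second server is identical with the two weights exchanged. At $v=(1,1)$, the aggregated gradients without the ridge term are $(2,-3)$ and $(-3,2)$. Hence $Av=-\frac5{12}v$.

**(c)** First take $F(w)=\frac L{2W}(\mathbf 1^\top w)^2$. At one server, let the first $2^j$ devices keep weight $j$, for $j=0,\dots,W-1$. Its aggregated gradient is $\frac LWHx$, where $H_{ij}=\min(1,2^{j-i})$. Let the other servers use the cyclic shifts of these masks, so that $A$ is circulant.

Put $\zeta=e^{2\pi\mathrm i/W}$ and $z_j=\zeta^j/\sqrt W$. Then $z$ is an eigenvector of $A$ with eigenvalue $L\nu/W$, where
$$\nu=z^*Hz=\sum_{m=0}^{W-1}\Big(1-\frac mW\Big)\zeta^m+\sum_{m=1}^{W-1}\Big(1-\frac mW\Big)(2\zeta)^{-m}.$$
The first sum equals $1/(1-\zeta)$, which has real part $\frac12$ and modulus at least $W/(2\pi)$. The second has modulus at most $1$. For $W\ge30$, it follows that $\operatorname{Re}\nu\le\frac32$ and $|\nu|\ge W/8$. With $a=\eta L/W$,
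$$|1-a\nu|^2\ge1-3a+a^2W^2/64>1\qquad\text{whenever }\eta L>192/W.$$
Here $W=\log_2(2N)$. The strict inequality persists for the strongly convex, $L$-smooth loss $\frac{L-\mu}{2W}(\mathbf 1^\top w)^2+\frac\mu2\|w\|^2$ when $\mu>0$ is small.

**(d)** Take $W=K$ and $F(w)=\frac12(\mathbf 1^\top w-1)^2$. Server $k$ has one unpruned device and $K^2$ devices that keep only weight $k$. By symmetry, the cloud model has the form $s\mathbf 1$. Put $r=Ks-1$, so that its loss is $r^2/2$.

With the plain cloud average,
$$r^+=r-\eta\Big[(K-1)r+\frac{r+K(r+1-K)}{K^2+1}\Big].$$
The bracket has slope in $(0,K]$ and vanishes at $r=\frac{K-1}{K^2-K+2}\in(0,\frac1K)$.

With the coverage-weighted average,
$$r^+=r-\frac{\eta K}{K+1}(2r+1-K),$$
whose fixed point is $r=(K-1)/2$. Both recursions contract for $0<\eta\le1/K$, which gives the stated losses. ∎
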